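\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\allowdisplaybreaks

\def\x{\boldsymbol{x}}
\def\u{\boldsymbol{u}}
\def\v{\boldsymbol{v}}
\def\w{\boldsymbol{w}}
\def\z{\boldsymbol{z}}
\def\p{\boldsymbol{p}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\R{\mathbb{R}}
\def\TH{\boldsymbol{\theta}}
\def\lb{[\![}
\def\rb{]\!]}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{On the Fixed-Point Convergence of Plug-and-Play ADMM with an Arbitrary Data-Fidelity Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play ADMM restores an image by alternating a proximal step on a data-fidelity term with a call to a denoiser. A theorem of Chan, Wang and Elgendy, whose proof was completed by Gavaskar and Chaudhury, states that an adaptive penalty makes the iterates converge if the data-fidelity term has a bounded gradient and the denoiser is uniformly close to the identity. In this letter, we show that the first hypothesis can be removed altogether. The data-fidelity term may be nonconvex, discontinuous, extended-valued and unbounded below: whenever the iterates exist, they converge. At the same time, we weaken the second hypothesis to a Dini condition with linear growth, which is sharp. If the data-fidelity term grows at most quadratically, the identity can further be replaced by the proximal map of an arbitrary function, which admits clipping and nonconvex projections. Finally, for bounded denoisers, we prove that the residual falls below $\epsilon$ within $O(\log^2(1/\epsilon))$ iterations. This order is optimal, and so is our leading constant when the threshold in the adaptation rule exceeds $1/2$.
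\end{abstract}

\section{Introduction}
\label{sec:intro}

In model-based image restoration, the unknown image is estimated by solving
\begin{equation}
\label{eq:prob}
\min_{\x\in\R^d}\quad f(\x)+\lambda g(\x),
\end{equation}
where $f$ measures the fit to the data, $g$ encodes a prior, and $\lambda>0$. The alternating direction method of multipliers (ADMM) accesses the two terms only through their proximal maps \cite{Boyd}. In plug-and-play (PnP) ADMM \cite{Venkat}, a denoiser $\D_\sigma$ of strength $\sigma$ takes the place of the proximal map of $g$. The link with \eqref{eq:prob} is then lost, and convergence has to be proved by other means.

One approach is to fix the denoiser and impose structure on it. Guarantees of this type are known for symmetric smoothing filters \cite{Sreehari}, denoisers with a contractive residual \cite{Ryu}, firmly nonexpansive denoisers \cite{Sun}, and minimum mean-squared error (MMSE) denoisers \cite{Park}. Nonsmooth and nonconvex $f$ are allowed in \cite{Hurault24}, but the denoiser must be the exact proximal map of a smooth function, and convergence of the whole sequence rests on the Kurdyka--{\L}ojasiewicz property. More recently, gradient-type PnP methods were analyzed for noise levels that decrease to a positive limit, assuming a smooth $f$ and a gradient or proximal denoiser \cite{Hurault26}. In return for their hypotheses, these results also characterize the limit.

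The approach studied here is due to Chan, Wang and Elgendy \cite{Chan}. It treats the denoiser as a black box, possibly discontinuous, and raises the ADMM penalty whenever progress is slow. Their convergence theorem requires that $\nabla f$ be bounded and that $\D_\sigma$ be uniformly within $O(\sigma)$ of the identity. Gavaskar and Chaudhury \cite{GC} found and closed a gap in its proof. The scheme has since been applied to randomized score-based denoisers, again under the assumption that $\nabla f$ is bounded \cite[Thm.~3]{Shrestha}. On $\R^d$, this assumption fails for least squares, for the Poisson likelihood, and for hard data constraints.

In this letter, we prove that the unmodified algorithm of \cite{Chan} converges with no assumption on $f$ beyond the existence of the iterates. We also find exactly how fast the denoiser must approach the identity, extend the result to denoisers that do not approach the identity at all, and determine the worst-case number of iterations. To our knowledge, these results are new. The main step is an inequality between the peaks of the residual sequence in which no value or derivative of $f$ appears.

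Section \ref{sec:background} recalls the algorithm and the known theorem, and explains why its proof does not extend. Section \ref{sec:results} states our results and derives the main theorem from three lemmas. The remaining proofs are in Section \ref{sec:proofs}.

\section{Background}
\label{sec:background}

We call a function $h:\R^d\to(-\infty,+\infty]$ \emph{proper} if it is finite somewhere. Fix a proper $f$, maps $\D_\sigma:\R^d\to\R^d$, and parameters $\lambda,\rho_0>0$, $\gamma>1$ and $0<\eta<1$. With $\sigma_k=\sqrt{\lambda/\rho_k}$, iteration $k\ge0$ of the algorithm in \cite{Chan} is
\begin{align}
\x_{k+1}&\in\arg\min_{\x}\ f(\x)+\frac{\rho_k}{2}\norm{\x-\v_k+\u_k}^2,\label{eq:x}\\
\v_{k+1}&=\D_{\sigma_k}(\x_{k+1}+\u_k),\label{eq:v}\\
\u_{k+1}&=\u_k+\x_{k+1}-\v_{k+1},\label{eq:u}
\end{align}
where $\norm{\cdot}$ is the Euclidean norm. For $\TH=(\x,\v,\u)$, write $|\TH|=\norm{\x}+\norm{\v}+\norm{\u}$. The \emph{residual} is $\Delta_{k+1}=|\TH_{k+1}-\TH_k|$, with $\Delta_0\ge0$ arbitrary, and the penalty is updated by
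\begin{equation}
\label{eq:rho}
\rho_{k+1}=
\begin{cases}
\gamma\rho_k, & \text{if } \Delta_{k+1}\ge\eta\Delta_k\quad(C_1),\\
\rho_k, & \text{if } \Delta_{k+1}<\eta\Delta_k\quad(C_2).
\end{cases}
\end{equation}
The residual in \cite{Chan,GC} carries a factor $1/\sqrt d$, which has no effect on this rule.

A \emph{run} is any sequence $(\TH_k)_{k\ge0}$ that satisfies \eqref{eq:x}--\eqref{eq:rho}, with any initialization and any choice of global minimizers in \eqref{eq:x}. Runs exist, for instance, if $f$ is lower semicontinuous and bounded below. As in \cite{Chan,GC}, fixed-point convergence means that $(\TH_k)$ has a limit; no optimality of the limit is asserted. The known result uses two hypotheses.

\begin{assumption}
\label{asm:grad}
$f$ is differentiable on $\R^d$ and $\nabla f$ is bounded.
\end{assumption}

\begin{assumption}
\label{asm:den}
The denoiser is \emph{bounded}: for some $K$, we have $\norm{\D_\sigma(\w)-\w}\le K\sigma$ for all $\w$ and $\sigma$.
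\end{assumption}

\begin{theorem}[\cite{Chan,GC}]
\label{thm:old}
If Assumptions \ref{asm:grad} and \ref{asm:den} hold, then every run converges.
\end{theorem}

The proof starts from the estimate $\Delta_{k+1}\le c/\sqrt{\rho_k}$ of \cite{Chan}. In \cite{GC}, the iterations are then cut into chunks on which a geometric bound holds. The estimate makes the peaks of these bounds decay geometrically too, so the residuals lie below a summable \emph{piecewise geometric sequence}.

This argument works because each of \eqref{eq:x} and \eqref{eq:v} moves its input by a small amount. Without Assumption \ref{asm:grad}, that is no longer true. If $f$ is the indicator function of a closed set (zero on the set and $+\infty$ elsewhere), then \eqref{eq:x} is a projection, however large $\rho_k$ is. If the set is nonconvex, the projection is discontinuous, and a tiny perturbation by the denoiser can cause a large jump. For the same reason, the classical theory of proximal iterations with summable errors \cite{Rock76,EB}, which relies on nonexpansiveness, is not available.

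Assumption \ref{asm:den} is restrictive as well. It excludes every linear filter other than the identity, and every denoiser whose output is clipped to a bounded range.

\section{Main Result}
\label{sec:results}

For a proper $h$ and $\rho>0$, the graph of the proximal map is
\begin{equation*}
\G_h(\rho)=\Big\{(\z,\p):\ \p\in\arg\min_{\x}\ h(\x)+\frac\rho2\norm{\x-\z}^2\Big\}.
\end{equation*}
We call $h$ \emph{quadratically bounded} if $|h(\x)|\le M(1+\norm{\x}^2)$ for some $M>0$ and all $\x$. A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$. It is a \emph{Dini modulus} if
\begin{equation}
\label{eq:dini}
\int_0^1\frac{\omega(\sigma)}{\sigma}\,d\sigma<\infty .
\end{equation}
By the integral test, \eqref{eq:dini} is equivalent to $\sum_j\omega(\sigma_0\gamma^{-j/2})<\infty$.

\begin{definition}
\label{def:prox}
Let $g$ be proper and let $\omega$ be a modulus. The denoiser is \emph{$(g,\omega)$-proximal} if, for all sufficiently small $\sigma$, each $\w\in\R^d$ admits a pair $(\z,\p)\in\G_g(\sigma^{-2})$ with
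\begin{equation}
\label{eq:near}
\norm{\w-\z}+\norm{\D_\sigma(\w)-\p}\le\omega(\sigma)(1+\norm{\w}).
\end{equation}
\end{definition}

For $g=0$, the graph consists of the pairs $(\z,\z)$, and the definition reduces to
\begin{equation}
\label{eq:nearid}
\norm{\D_\sigma(\w)-\w}\le\omega(\sigma)(1+\norm{\w}).
\end{equation}
Bounded denoisers satisfy \eqref{eq:nearid} with $\omega(\sigma)=K\sigma$. The linear filter $(I+\sigma^2L)^{-1}$, with $L$ positive semidefinite, satisfies it with $\omega(\sigma)=O(\sigma^2)$. So does the MMSE denoiser of a finite Gaussian mixture with means $\boldsymbol\mu_i$ and positive definite covariances $\Sigma_i$, since $\w-\D_\sigma(\w)$ is then a convex combination of the vectors $\sigma^2(\Sigma_i+\sigma^2I)^{-1}(\w-\boldsymbol\mu_i)$.

Other choices of $g$ give denoisers that stay far from the identity. Suppose that a denoiser satisfying \eqref{eq:nearid} is followed by a projection onto a nonempty closed set, as in clipping, quantization or rank truncation. The composition is $(g,\omega)$-proximal with $g$ the indicator function of the set: take $\z$ and $\p$ to be the input and output of the projection.

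To measure the cost of a run, define
\begin{align*}
T(\epsilon)&=\min\{k\ge1:\Delta_k\le\epsilon\},\\
\mathcal N(\epsilon)&=\#\{k\ge1:\Delta_k>\epsilon\}.
\end{align*}
The first is the stopping time used in \cite{Chan}, and $T(\epsilon)\le\mathcal N(\epsilon)+1$.

\begin{theorem}
\label{thm:main}
Let $f$ and $g$ be proper, and let at least one of them be quadratically bounded. Suppose that the denoiser is $(g,\omega)$-proximal for a Dini modulus $\omega$. Then every run has the following properties.
\begin{itemize}
\item[(i)] $\sum_k\Delta_k<\infty$, and $\TH_k$ converges to a point $\TH^*=(\x^*,\x^*,\u^*)$. If $\rho_k\to\infty$, then $\u^*=0$.
\item[(ii)] If $\omega(\sigma)=O(\sigma^\alpha)$ as $\sigma\to0$, where $0<\alpha\le1$, then
\begin{equation}
\label{eq:rate}
\Delta_{k+1}+|\TH_k-\TH^*|\le c\,\rho_k^{-\alpha/2}\qquad(k\ge0)
\end{equation}
for some $c$. Moreover, as $\epsilon\to0$,
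\begin{equation}
\label{eq:count}
\mathcal N(\epsilon)\le\Lambda\log^2(1/\epsilon)+O(\log(1/\epsilon)),
\end{equation}
where $\Lambda=1/\big(\alpha\log\gamma\,\log(1/\eta)\big)$.
\end{itemize}
In particular, if the denoiser satisfies \eqref{eq:nearid} with a Dini modulus, these conclusions hold for every proper $f$.
\end{theorem}

The constant $c$ and the $O$-term in \eqref{eq:count} may depend on the run. Taking $g=0$ and $\alpha=1$ shows that Theorem \ref{thm:old} remains true when Assumption \ref{asm:grad} is deleted, and that even the estimate $\Delta_{k+1}\le c/\sqrt{\rho_k}$ survives. Alternatively, $g$ may be arbitrary if $f$ is quadratically bounded. This covers Assumption \ref{asm:grad} as well as least-squares and $\ell_1$ data terms.

The theorem is easy when $C_1$ holds finitely often. For the next two lemmas, we therefore fix a run, under the hypotheses of the theorem, in which $C_1$ holds exactly at the iterations $k_0<k_1<\cdots$ of an infinite sequence. Replacing $\omega(\sigma)$ by $\omega(\sigma)+\sigma$ preserves all hypotheses, so we assume that $\omega(\sigma)\ge\sigma$. We write $\lb a,b\rb$ for the integers from $a$ to $b$. The notation $X\lesssim Y$ means $X\le cY$, where $c$ may depend on the data and the run, but not on any iteration or chunk index.

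Following the idea of \cite{GC}, we divide the iterations into chunks $B_j=\lb k_j,k_{j+1}-1\rb$, with peaks $P_j=\Delta_{k_j+1}$. Let $s_k=\norm{\v_{k+1}-\v_k}$. By \eqref{eq:rho}, $\rho_{k_j}=\gamma^j\rho_0$, and for $k\in B_j$,
\begin{equation}
\label{eq:chunk}
\gamma^j\le\frac{\rho_k}{\rho_0}\le\gamma^{j+1},\qquad s_k\le\Delta_{k+1}\le\eta^{k-k_j}P_j .
\end{equation}
Since we do not yet know that the run is bounded, we set
\begin{gather*}
Q_j=1+|\TH_0|+\sum_{k=1}^{k_{j+1}}\Delta_k,\\
\omega_j=\omega(\sigma_0\gamma^{1-j/2}),\qquad e_j=\omega_jQ_j .
\end{gather*}
Then $\sum_j\omega_j<\infty$, and $1+|\TH_k|\le Q_j$ for $k\le k_{j+1}$.

The first lemma says that $(\v_k)$ is a perturbed proximal point sequence for a single function.

\begin{lemma}
\label{lem:reduce}
There exist $h\in\{f,\lambda g\}$ and $j_0\ge2$ such that the following holds for all $j\ge j_0$. For each $k\in B_j$, there is a pair $(\z_k,\p_k)\in\G_h(\rho_k)$ with
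\begin{equation}
\label{eq:pairs}
\norm{\z_k-\v_k}+\norm{\p_k-\v_{k+1}}\lesssim e_j,
\end{equation}
and $\norm{\u_{k+1}}\lesssim s_k+e_j$. Furthermore,
\begin{equation}
\label{eq:peak}
P_j\lesssim s_{k_j}+s_{k_j-1}+s_{k_j-2}+e_j .
\end{equation}
\end{lemma}

We know nothing about $h$ except that it is proper. We eliminate it by adding optimality inequalities around a cycle, as is done in proving that subdifferentials are cyclically monotone \cite{Rock66}. This gives the central estimate.

\begin{lemma}
\label{lem:cycle}
There exists $A\ge1$ such that, for all $m\ge l\ge j_0$,
\begin{equation}
\label{eq:key}
\sum_{j=l}^m\gamma^jP_j^2\le A\gamma^l\Big(\sum_{j=l}^mP_j\Big)^2+A\sum_{j=l}^m\gamma^je_j^2 .
\end{equation}
\end{lemma}

The weights on the left of \eqref{eq:key} grow with $j$, whereas the first term on the right carries only the smallest weight. This mismatch forces the peaks to decay. We show this by a discrete version of Widman's hole-filling technique from elliptic regularity theory \cite{Widman}.

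\begin{lemma}
\label{lem:decay}
Let $\gamma>1$ and $A\ge1$. Let $(P_j)$ and $(e_j)$ be any nonnegative sequences that satisfy \eqref{eq:key} for all $m\ge l\ge j_0$. Then there exist $c>0$ and $0<\kappa<\gamma^{-1/2}$ such that
\begin{equation*}
P_m\le c\Big(\kappa^m+\sum_{j=j_0}^m\kappa^{m-j}e_j\Big)\qquad(m\ge j_0).
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\sum_k\Delta_k<\infty$, then $(\TH_k)$ is a Cauchy sequence, and \eqref{eq:u} shows that $(\x_k)$ and $(\v_k)$ have the same limit. If $C_1$ holds finitely often, then $\rho_k$ is bounded and $\Delta_k=O(\eta^k)$. All claims follow in this case, with $\mathcal N(\epsilon)=O(\log(1/\epsilon))$.

Suppose now that $C_1$ holds infinitely often. Since $(Q_j)$ is nondecreasing and $Q_j\ge1$, Lemmas \ref{lem:cycle} and \ref{lem:decay} give
\begin{equation}
\label{eq:Pm}
P_m\lesssim Q_m\Big(\kappa^m+\sum_{j=j_0}^m\kappa^{m-j}\omega_j\Big).
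\end{equation}
The expression in parentheses is summable in $m$. By \eqref{eq:chunk}, $Q_m-Q_{m-1}\le P_m/(1-\eta)$. Hence $Q_m-Q_{m-1}\le c_mQ_m$ for a summable sequence $c_m\ge0$. For large $m$, we have $c_m\le1/2$, and so $Q_m\le(1+2c_m)Q_{m-1}$. It follows that $(Q_m)$ is bounded, that is, $\sum_k\Delta_k<\infty$. In turn, $s_k\to0$ and $e_j\to0$, so $\u_k\to0$ by Lemma \ref{lem:reduce}. This proves (i).

For (ii), put $\beta=\gamma^{-\alpha/2}$. Then $\omega_j\lesssim\beta^j$ and $\kappa<\gamma^{-1/2}\le\beta$, so \eqref{eq:Pm} yields $P_j\lesssim\beta^j$. By \eqref{eq:chunk}, there is a constant $c'$ with
\begin{equation}
\label{eq:pgs}
\Delta_{k+1}\le c'\beta^j\eta^{k-k_j}\qquad(j\ge0,\ k\in B_j).
\end{equation}
Thus $\sum_{i\ge k}\Delta_{i+1}\lesssim\beta^j\lesssim\rho_k^{-\alpha/2}$ for $k\in B_j$. Enlarging the constant to cover $k<k_0$ gives \eqref{eq:rate}. Also by \eqref{eq:pgs}, $\mathcal N(\epsilon)$ is at most $k_0$ plus the number of pairs of integers $i,j\ge0$ with
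\begin{equation*}
j\log(1/\beta)+i\log(1/\eta)<\log(c'/\epsilon).
\end{equation*}
Summing the number of admissible $i$ over $j$, we find that there are
\begin{equation*}
\frac{\log^2(1/\epsilon)}{2\log(1/\beta)\log(1/\eta)}+O(\log(1/\epsilon))
\end{equation*}
such pairs. Since $2\log(1/\beta)=\alpha\log\gamma$, this is \eqref{eq:count}.
\end{proof}

We close this section with two results on sharpness. The first concerns the hypotheses.

\begin{proposition}
\label{prop:hyp}
Fix any $\lambda,\rho_0,\gamma,\eta$, and let $d=1$. Each of the following changes to Theorem \ref{thm:main} admits a run that does not converge:
\begin{itemize}
\item[(a)] taking for $\omega$ any modulus that violates \eqref{eq:dini};
\item[(b)] replacing $1+\norm{\w}$ in \eqref{eq:near} by $(1+\norm{\w})^{1+\delta}$, for any $\delta>0$;
\item[(c)] allowing both $f$ and $g$ to be arbitrary proper functions.
\end{itemize}
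In (a) and (b), one can take $f=g=0$. In (c), one can take $\omega=0$ and require that \eqref{eq:prob} have a solution of finite value.
\end{proposition}

Thus \eqref{eq:nearid} guarantees convergence if and only if $\omega$ is a Dini modulus. In particular, it is not enough that $\D_\sigma$ tend uniformly to the identity. The second result concerns the rates. For $\alpha=1$, its parts (a) and (c) lie within the setting of Theorem \ref{thm:old}.

\begin{proposition}
\label{prop:lower}
Fix any $\lambda,\rho_0,\gamma,\eta$ and $0<\alpha\le1$, and let $d=1$. Each of the following holds for some run with a continuous denoiser satisfying $|\D_\sigma(w)-w|\le\sigma^\alpha$.
\begin{itemize}
\item[(a)] For $f=0$, $\ \limsup_{\epsilon\to0}T(\epsilon)/\log^2(1/\epsilon)\ge\Lambda/3$.
\item[(b)] If $\eta>1/2$ and $f$ is the indicator function of $\{0\}$, then $\limsup_{\epsilon\to0}T(\epsilon)/\log^2(1/\epsilon)=\Lambda$.
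\item[(c)] For $f=0$ and any prescribed positive sequence $b_k\to0$, $\ \limsup_k\Delta_k/b_k=\infty$.
\end{itemize}
\end{proposition}

Part (c) explains the form of Theorem \ref{thm:main}(ii): no rate in terms of $k$ alone holds for the last residual.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:reduce}}

We first bound the proximal step of a function $\phi$ with $|\phi(\x)|\le M(1+\norm{\x}^2)$. If $(\z,\p)\in\G_\phi(\rho)$, then
\begin{align*}
\frac\rho2\norm{\p-\z}^2&\le\phi(\z)-\phi(\p)\\
&\le M\big(2+3\norm{\z}^2+2\norm{\p-\z}^2\big).
\end{align*}
For $\rho\ge8M$, this gives
\begin{equation}
\label{eq:small}
\norm{\p-\z}\le\sqrt{12M/\rho}\,(1+\norm{\z}).
\end{equation}

Let $\phi\in\{f,\lambda g\}$ be quadratically bounded, with constant $M$. Choose $j_0\ge2$ so large that $\omega_{j_0}\le1$ and that, for all $k\ge k_{j_0-2}$, we have $\rho_k\ge8M$ and Definition \ref{def:prox} applies to $\sigma_k$. Fix $j\ge j_0$ and let
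\begin{equation}
\label{eq:range}
k\in\lb k_j-2,\,k_{j+1}-1\rb .
\end{equation}
Then $k\ge k_{j-2}$, so $\sigma_k\le\omega(\sigma_k)\le\omega_j$. By \eqref{eq:u}, the input of the denoiser is
\begin{equation*}
\w_k=\x_{k+1}+\u_k=\v_{k+1}+\u_{k+1}.
\end{equation*}
Both $1+\norm{\w_k}$ and $1+\norm{\v_k-\u_k}$ are at most $Q_j$. Since $\G_g(\sigma_k^{-2})=\G_{\lambda g}(\rho_k)$, there is a pair $(\z_k',\p_k')\in\G_{\lambda g}(\rho_k)$ with
\begin{equation}
\label{eq:primed}
\norm{\w_k-\z_k'}+\norm{\v_{k+1}-\p_k'}\le e_j .
\end{equation}

Suppose first that $\phi=\lambda g$. As $1+\norm{\z_k'}\le2Q_j$, \eqref{eq:small} gives $\norm{\p_k'-\z_k'}\lesssim\sigma_kQ_j\le e_j$. By \eqref{eq:primed},
\begin{equation*}
\norm{\u_{k+1}}=\norm{\w_k-\v_{k+1}}\lesssim e_j
\end{equation*}
throughout the range \eqref{eq:range}. We take $h=f$, $\z_k=\v_k-\u_k$ and $\p_k=\x_{k+1}$. This pair lies in $\G_f(\rho_k)$ by \eqref{eq:x}. Since $\z_k-\v_k=-\u_k$ and $\p_k-\v_{k+1}=\u_{k+1}-\u_k$, we obtain \eqref{eq:pairs} for $k\in B_j$.

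Suppose next that $\phi=f$. Applying \eqref{eq:small} to \eqref{eq:x} gives
\begin{equation*}
\norm{\w_k-\v_k}=\norm{\x_{k+1}-(\v_k-\u_k)}\lesssim\sigma_kQ_j\le e_j .
\end{equation*}
We take $h=\lambda g$ and $(\z_k,\p_k)=(\z_k',\p_k')$. Then \eqref{eq:pairs} follows from \eqref{eq:primed}. Also, $\norm{\u_{k+1}}\le\norm{\w_k-\v_k}+s_k$.

In both cases, $\norm{\u_{k+1}}\lesssim s_k+e_j$ throughout the range \eqref{eq:range}. Finally, for $k\ge1$, \eqref{eq:u} gives
\begin{equation*}
\x_{k+1}-\x_k=(\v_{k+1}-\v_k)+\u_{k+1}-2\u_k+\u_{k-1},
\end{equation*}
and therefore
\begin{equation*}
\Delta_{k+1}\le2s_k+2\norm{\u_{k+1}}+3\norm{\u_k}+\norm{\u_{k-1}}.
\end{equation*}
Setting $k=k_j$ yields \eqref{eq:peak}.

\subsection{Proof of Lemma \ref{lem:cycle}}

Fix $m\ge l\ge j_0$ and abbreviate
\begin{equation*}
X=\sum_{j=l}^m\gamma^jP_j^2,\quad Y=\gamma^l\Big(\sum_{j=l}^mP_j\Big)^2,\quad E=\sum_{j=l}^m\gamma^je_j^2 .
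\end{equation*}
A chunk can be arbitrarily long, so we cannot afford an error $e_j$ at each of its iterations. We therefore keep only a bounded number of them. Let $N\ge1$ be an integer to be chosen later; the constants in $\lesssim$ will not depend on $N$. Let $I_j=\{k\in B_j:k<k_j+N\}$ and $I=I_l\cup\dots\cup I_m$. By \eqref{eq:chunk}, the discarded steps satisfy
\begin{equation}
\label{eq:tail}
\sum_{k\in B_j\setminus I_j}s_k\le\frac{\eta^NP_j}{1-\eta}.
\end{equation}

For $k\in I$, let $\pi(k)$ be the preceding element of $I$, with the convention $\pi(k_l)=\max I$. Thus $\pi$ is a cyclic permutation of $I$. As $(\z_k,\p_k)\in\G_h(\rho_k)$, the value $h(\p_k)$ is finite and
\begin{equation*}
h(\p_k)+\frac{\rho_k}2\norm{\p_k-\z_k}^2\le h(\p_{\pi(k)})+\frac{\rho_k}2\norm{\p_{\pi(k)}-\z_k}^2 .
\end{equation*}
When we sum over $k\in I$, the values of $h$ cancel:
\begin{equation}
\label{eq:cyclic}
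\sum_{k\in I}\rho_k\norm{\p_k-\z_k}^2\le\sum_{k\in I}\rho_k\norm{\p_{\pi(k)}-\z_k}^2 .
\end{equation}

If $k\in I_j$ and $\pi(k)\in I_i$, then \eqref{eq:pairs} gives
\begin{equation*}
\norm{\p_{\pi(k)}-\z_k}\lesssim\norm{\v_{\pi(k)+1}-\v_k}+e_i+e_j .
\end{equation*}
There are three possibilities.
\begin{itemize}
\item If $k\ne k_j$, then $i=j$ and $\pi(k)+1=k$. The first term on the right is zero.
\item If $k=k_j$ and $j>l$, then $i=j-1$. The first term is at most $\eta^NP_{j-1}/(1-\eta)$ by \eqref{eq:tail}.
\item If $k=k_l$, then $i=m$. The first term is at most $(P_l+\dots+P_m)/(1-\eta)$ by \eqref{eq:chunk}. Here the weight $\rho_k$ is only $\gamma^l\rho_0$.
\end{itemize}
Each $I_j$ has at most $N$ elements, and $\rho_k\lesssim\gamma^j$ on $B_j$. Hence the right side of \eqref{eq:cyclic} is $\lesssim Y+\eta^{2N}X+NE$.

For $k\in I_j$, \eqref{eq:pairs} also gives $s_k\lesssim\norm{\p_k-\z_k}+e_j$. By \eqref{eq:tail}, the sum of $\rho_ks_k^2$ over $B_j\setminus I_j$ is $\lesssim\eta^{2N}\gamma^jP_j^2$. Combining these bounds with \eqref{eq:cyclic}, we get
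\begin{equation}
\label{eq:energy}
\sum_{k=k_l}^{k_{m+1}-1}\rho_ks_k^2\lesssim Y+\eta^{2N}X+NE .
\end{equation}

We now return to the peaks. For $j\in\lb l+2,m\rb$, the three indices $k=k_j-2,k_j-1,k_j$ occur in the sum in \eqref{eq:energy}, and $\rho_k\ge\gamma^{j-2}\rho_0$ for each of them. A given $k$ arises in this way from at most three values of $j$. Therefore, by \eqref{eq:peak} and \eqref{eq:energy},
\begin{equation*}
\sum_{j=l+2}^m\gamma^jP_j^2\lesssim Y+\eta^{2N}X+NE .
\end{equation*}
The terms of $X$ with $j\le l+1$ add up to at most $\gamma Y$. Thus
\begin{equation*}
X\le c\,(Y+\eta^{2N}X+NE),
\end{equation*}
where $c\ge1$ is independent of $l$, $m$ and $N$. Choose $N$ with $c\eta^{2N}\le1/2$. Since $X$ is a finite sum, we can subtract $X/2$ from both sides to obtain \eqref{eq:key} with $A=2cN$.

\subsection{Proof of Lemma \ref{lem:decay}}

Let $q=\gamma^{-1/2}$, $a_j=\gamma^jP_j^2$ and $A'=A/(1-q)$. Fix $m\ge j_0$. For $l\in\lb j_0,m\rb$, define
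\begin{align*}
X_l&=\sum_{j=l}^ma_j, & E_l&=\sum_{j=l}^m\gamma^je_j^2,\\
W_l&=\sum_{j=l}^mq^{j-l}a_j, & V_l&=\sum_{i=l}^mW_i .
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
\gamma^l\Big(\sum_{j=l}^mP_j\Big)^2=\Big(\sum_{j=l}^mq^{j-l}\sqrt{a_j}\Big)^2\le\frac{W_l}{1-q}.
\end{equation*}
Exchanging the order of summation gives $(1-q)V_l\le X_l$. Together with \eqref{eq:key}, these two facts yield
\begin{equation}
\label{eq:VXW}
(1-q)V_l\le X_l\le A'(W_l+E_l).
\end{equation}
Let $\tau=1-(1-q)/A'\in(0,1)$. Then $W_l\ge(1-\tau)V_l-E_l$, so
\begin{equation}
\label{eq:contract}
V_{l+1}=V_l-W_l\le\tau V_l+E_l\qquad(j_0\le l<m).
\end{equation}

To bound the initial value $V_{j_0}$, choose $n$ with $A'q^n\le1/2$, and let $H=a_{j_0}+\dots+a_{j_0+n-1}$. This number does not depend on $m$. We have $W_{j_0}\le H+q^nX_{j_0}$, so \eqref{eq:VXW} gives $X_{j_0}\le2A'(H+E_{j_0})$. Hence $V_{j_0}\lesssim1+E_{j_0}$.

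Since $V_m=a_m$, iterating \eqref{eq:contract} now gives
\begin{align*}
\gamma^mP_m^2&\le\tau^{m-j_0}V_{j_0}+\sum_{l=j_0}^{m-1}\tau^{m-1-l}E_l\\
&\lesssim\tau^m+\sum_{l=j_0}^m\tau^{m-l}E_l\\
&\le\tau^m+\frac1{1-\tau}\sum_{j=j_0}^m\tau^{m-j}\gamma^je_j^2 .
\end{align*}
Divide by $\gamma^m$ and use the subadditivity of the square root. The claim follows with $\kappa=\sqrt{\tau/\gamma}$.

\subsection{Proof of Proposition \ref{prop:hyp}}

When $f=0$, the updates reduce to $x_{k+1}=v_k-u_k$ and
\begin{equation}
\label{eq:fzero}
v_{k+1}=\D_{\sigma_k}(v_k),\qquad u_{k+1}=v_k-v_{k+1}.
\end{equation}
Note also that $\sigma_k\ge\sigma_0\gamma^{-k/2}$ in every run.

(a) Take $\D_\sigma(w)=w+\omega(\sigma)$. Then
$v_k\ge v_0+\sum_{i<k}\omega(\sigma_0\gamma^{-i/2})$, which tends to infinity.

(b) Take $\omega(\sigma)=\sigma$ and $\D_\sigma(w)=w+\sigma|w|^{1+\delta}$. Let $b=\gamma^{1/(2\delta)}$, and choose $v_0>0$ with $\sigma_0v_0^\delta\ge b$. If $v_k\ge b^kv_0$, then $\sigma_kv_k^\delta\ge\sigma_0v_0^\delta\ge b$, and so $v_{k+1}\ge bv_k$. By induction, $v_k\ge b^kv_0\to\infty$.

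(c) Splitting methods are known to cycle on finite sets; see, e.g., \cite{BDL}. Let $f$ and $g$ be the indicator functions of $\{0,10\}$ and $\{-1,1,10\}$, and let $\D_\sigma$ be a projection onto the latter set. The point $10$ solves \eqref{eq:prob}. However, the run that starts at $(0,-1,\tfrac12)$ alternates between this point and $(0,1,-\tfrac12)$.

\subsection{Proof of Proposition \ref{prop:lower}}

We prescribe a sawtooth sequence $(t_k)$ and construct a run with $\Delta_k\ge t_k$. Let $\nu=3$ in parts (a) and (c), and $\nu=1$ in part (b). Fix $\delta\in(0,1)$, with $\delta<2-1/\eta$ if $\nu=1$. Put $q=\gamma^{-\nu\alpha/2}$ and, for $j\ge0$,
\begin{equation*}
y_j=(1-q)(1-\eta)\sigma_0^\alpha q^{j+1},\qquad\eta_j=\eta\,\frac{j+1}{j+2}.
\end{equation*}
Let $L_j\ge1$ be any integers such that
\begin{equation}
\label{eq:length}
y_j\eta_j^{L_j}\le\delta y_{j+1}.
\end{equation}
The $j$-th \emph{tooth} is the list $y_j,y_j\eta_j,\dots,y_j\eta_j^{L_j}$. Let $(t_k)_{k\ge1}$ be the concatenation of the teeth, and let $r_k=\sum_{i>k}t_i$. Then $r_k$ decreases strictly to zero. If $t_k$ lies in tooth $j$, then
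\begin{equation}
\label{eq:budget}
r_{k-1}\le\frac1{1-\eta}\sum_{i\ge j}y_i=\sigma_0^\alpha q^{j+1}.
\end{equation}

For $k\ge1$, set $\psi(r_{k-1})=t_k$ if $\nu=3$, and $\psi(r_{k-1})=r_k$ if $\nu=1$. Extend $\psi$ affinely between these nodes, by zero on $(-\infty,0]$, and by a constant on $[r_0,\infty)$. Then $\psi$ is continuous and nonnegative, and $\psi(r_{k-1})\le r_{k-1}$. The denoiser
\begin{equation}
\label{eq:denoiser}
\D_\sigma(w)=w-\min\{\psi(w),\sigma^\alpha\}
\end{equation}
is continuous and satisfies the required bound. We first describe the run as long as the minimum in \eqref{eq:denoiser} equals $\psi(w)$.

For $\nu=3$, start at $\TH_0=(0,r_0,0)$. By \eqref{eq:fzero}, $v_k=r_k$ and $u_k=t_k$ for $k\ge1$. Hence $\Delta_k\ge t_k$, and for $k\ge3$,
\begin{equation*}
\Delta_k=|2t_{k-1}-t_{k-2}|+t_k+|t_k-t_{k-1}| .
\end{equation*}
If $t_{k-3},\dots,t_k$ all lie in tooth $j$, then $\Delta_k=\eta_j\Delta_{k-1}<\eta\Delta_{k-1}$.

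For $\nu=1$, start at $\TH_0=(0,0,r_0)$ and put $t_0=0$. Then $\TH_k=(0,t_k,r_k)$, so
\begin{equation*}
\Delta_k=|t_k-t_{k-1}|+t_k\ge t_k .
\end{equation*}
At the first term of tooth $j$, \eqref{eq:length} gives $\Delta_k\ge(2-\delta)y_j>y_j/\eta$. At each later term, $\Delta_k=t_{k-1}$. These later residuals are $y_j,y_j\eta_j,\dots$, and each of them satisfies $\Delta_k<\eta\Delta_{k-1}$.

In both cases, therefore, the penalty is raised at most $\nu$ times per tooth. Suppose that the description is valid up to $\TH_{k-1}$, and that $t_k$ lies in tooth $j$. The next input of the denoiser is $r_{k-1}$, and by \eqref{eq:budget},
\begin{equation*}
\sigma_{k-1}^\alpha\ge\sigma_0^\alpha\gamma^{-\nu\alpha(j+1)/2}\ge r_{k-1}\ge\psi(r_{k-1}).
\end{equation*}
So the description is valid for $\TH_k$, and by induction for the entire run. It remains to choose the lengths $L_j$.

For (c), choose them successively, so large that \eqref{eq:length} holds and the first index $k$ of tooth $j+1$ satisfies $b_k\le y_{j+1}/(j+1)$. At this index, $\Delta_k/b_k\ge j+1$.

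For (a) and (b), let $J(j)$ be the smallest factorial exceeding $j$. Let $L_j$ be the least integer with $y_j\eta_j^{L_j}\le\delta y_{J(j)}$. Then $L_j\ge1$ and \eqref{eq:length} holds. Fix $n\ge2$, and put $J=n!$ and $\epsilon_n=\eta\delta y_J/2$. For $j<J$, we have $J(j)\le J$ and $\eta_j\ge\eta/2$. By the minimality of $L_j$, every term of the teeth $0,\dots,J-1$ therefore exceeds $\epsilon_n$. For $(n-1)!\le j<J$, we have $J(j)=J$, and hence
\begin{equation*}
L_j\ge(J-j)\frac{\log(1/q)}{\log(1/\eta_j)} .
\end{equation*}
As $n\to\infty$, we have $(n-1)!/J\to0$, and $\eta_j\to\eta$ uniformly on this range. Consequently,
\begin{equation*}
T(\epsilon_n)\ge\sum_{j<J}L_j\ge(1-o(1))\frac{J^2\log(1/q)}{2\log(1/\eta)} .
\end{equation*}
Since $\log(1/\epsilon_n)=J\log(1/q)+O(1)$, we conclude that
\begin{equation*}
\liminf_{n\to\infty}\frac{T(\epsilon_n)}{\log^2(1/\epsilon_n)}\ge\frac1{2\log(1/q)\log(1/\eta)}=\frac\Lambda\nu .
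\end{equation*}
This proves (a). Together with \eqref{eq:count}, it also proves (b).

\section{Conclusion}
\label{sec:conc}

We showed that the adaptive PnP-ADMM algorithm of \cite{Chan} converges for every data-fidelity term for which it is defined, provided that the denoiser approaches the identity at a Dini rate. No slower rate suffices. For quadratically bounded data terms, the denoiser may instead approximate an arbitrary proximal map. For bounded denoisers, a bound of the piecewise geometric type found in \cite{GC} holds without any gradient estimate. It gives a stopping time of optimal order $\log^2(1/\epsilon)$, with the exact leading constant when $\eta>1/2$.

Like Theorem \ref{thm:old}, our results concern the convergence of the iterates and not the quality of the limit. We have not determined the best constant for $\eta\le1/2$; it lies between $\Lambda/3$ and $\Lambda$.

\end{document}
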